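\documentclass[preprint,12pt]{elsarticle}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A Triple-Logarithm Criterion for Exact Null Controllability of One-Dimensional Conformable Heat Equations under All Linearly Bounded Nonlocal Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the measurable sets $\omega\subset(0,\pi)$ from which the conformable heat equation, started at a positive time, is exactly null controllable for every Carath\'eodory perturbation $F$ on $L^2(0,\pi)$ with $\|F(t,z)\|\le c\|z\|$. Let $\mu(r)$ be the least measure of $\omega$ in an interval of length $r$. The necessary and sufficient condition is that $r\log\log\log(1/\mu(r))$ be integrable at $r=0$. When it holds, $c$ need not be small, and multipoint nonlocal initial conditions of any size are allowed. When it fails, a generic continuous time-dependent integral kernel destroys null controllability, and such kernels can be arbitrarily small. Explicit control sets are given on both sides of the threshold.
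\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks how small the control region of a semi-linear heat equation can be when nothing is known about the nonlinearity except a linear bound in the state space. We work in the real Hilbert space $Z=L^2(0,\pi)$ with the system
\begin{equation}
\left.
\begin{array}{l}
(T_\alpha w)(t)+Aw(t)=p(t)w(t)+\one_\omega u(t)+F\big(t,w(b(t))\big),\quad t\in[\zeta,T],\\[2pt]
w(\zeta)+g(w)=w_0,
\end{array}
\right\}
\tag{P}\label{eq:P}
\end{equation}
where
\begin{itemize}
\item $0<\zeta<T$, and $T_\alpha$ is the conformable derivative of order $\alpha\in(0,1]$;
\item $Az=-z''$ on $D(A)=H^2(0,\pi)\cap H^1_0(0,\pi)$, and $p$ is a continuous real function;
\item the control $u\in L^2(\zeta,T;Z)$ acts on a measurable set $\omega\subset(0,\pi)$;
\item $F$ maps $[\zeta,T]\times Z$ into $Z$, and $b$ maps $[\zeta,T]$ continuously into itself;
\item $g$ maps $C([\zeta,T];Z)$ into $Z$.
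\end{itemize}

\begin{note}
The map $F(t,\cdot)$ acts on the state as a whole, so it may couple any two parts of the interval. The basic linear example is
\begin{equation}\label{eq:kernel}
F(t,z)(x)=\int_0^\pi k(t,x,x')z(x')\,dx',\qquad k\in\mathcal K:=C([\zeta,T]\times[0,\pi]^2).
\end{equation}
The space $\mathcal K$ carries the supremum norm.
\end{note}

Nonlocal initial conditions were studied by Byszewski~\cite{Bys} and Deng~\cite{Deng}. The standard one is the multipoint condition
\begin{equation}\label{eq:multi}
g(w)=\sum_{i=1}^q c_i\,w(t_i'),\qquad c_i\in\mathbb R,\quad \zeta<t_i'\le T .
\end{equation}
Following Dauer and Mahmudov~\cite{DM}, Jha and George~\cite{JG} treat an abstract version of \eqref{eq:P} under two main assumptions. The growth constants of $F$ and $g$ must be small, and the linear system must be null controllable in the presence of an arbitrary source term. In their example the control acts on the whole interval. It is natural to ask on which sets it can be made to act instead.

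For local perturbations every set of positive measure is enough. See~\cite{AE} for the heat equation and~\cite{Zhu} for bounded potentials depending on space and time. For perturbations that are nonlocal in space, earlier work fixes an open control set and restricts the kernel. Fern\'andez-Cara, L\"u and Zuazua~\cite{FLZ} treat time-independent analytic kernels with exponentially decaying Fourier coefficients. Analyticity was replaced by the Fattorini--Hautus test in~\cite{ELT,Olive}. Biccari and Hern\'andez-Santamar\'ia~\cite{BH} consider time-dependent kernels that decay exponentially at the ends of the time interval, and they record a stationary kernel for which unique continuation fails. The survey~\cite{CCEM} points out a gap in their positive argument and lists general kernels as an open problem. In abstract systems, small compact perturbations can destroy null controllability~\cite{DR}. Control sets that are thick at every scale were used in~\cite{AK} for a different purpose, namely weakly dissipative equations. We know of no earlier description of the control sets that work for all bounded perturbations.

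We give such a description. Put
\[
\mu(r)=\min\{|\omega\cap I| : I\subset(0,\pi)\text{ an interval of length } r\},\qquad 0<r\le\pi,
\]
and consider the condition
\begin{equation}
\int_0^{1/20} r\,\log\log\log\frac1{\mu(r)}\,dr<\infty,
\tag{L}\label{eq:L}
\end{equation}
where the integrand is $+\infty$ if $\mu(r)=0$. The upper limit only serves to make the integrand positive. Theorem~\ref{thm:main} establishes the following alternative.
\begin{itemize}
\item If \eqref{eq:L} holds, then \eqref{eq:P} is exactly null controllable for every Carath\'eodory $F$ with $\|F(t,z)\|\le c\|z\|$ and every $g$ that does not depend on the values of $w$ near $\zeta$. No smallness is required. Here $b(t)=t$, or more generally $b$ is an advanced argument satisfying $(H_3)$ below.
\item If \eqref{eq:L} fails and $b(t)=t$, then for a dense $G_\delta$ set of kernels $k\in\mathcal K$ the linear system is not exactly null controllable, whatever the multipoint condition.
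\end{itemize}
The second case includes every $\omega$ that misses an interval. The first includes open dense sets of arbitrarily small measure for which the linear hypothesis of~\cite{JG} is false. To our knowledge both statements are new even for $\alpha=1$ and $g=0$.

The three logarithms have a simple origin. A solution of frequency $K$ changes its amplitude by about $e^{K^2}$ in unit time. It can therefore hide from $\omega$ in an interval of length $r$ as long as $\log K\lesssim\log\log(1/\mu(r))$. A bounded perturbation can remove its tails only if they are below a negative power of $K$. Keeping them so small forces the frequency to double within a time of order $r^2/\log K$. The sum of these times is a harmonic sum, and this gives the third logarithm.

Section~\ref{sec:prelim} collects definitions and two elementary lemmas. Section~\ref{sec:main} proves a weighted estimate for the linear system, and then the main theorem. Section~\ref{sec:app} applies the theorem to explicit control sets.

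\section{Preliminaries}\label{sec:prelim}

The norm and inner product of $Z$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letter $C$ denotes a constant that may change from line to line.

\begin{definition}[Conformable derivative \cite{Khalil}]
For $t>0$,
\[
(T_\alpha f)(t)=\lim_{\eps\to0}\frac{f(t+\eps t^{1-\alpha})-f(t)}{\eps}.
\]
For differentiable $f$ this equals $t^{1-\alpha}f'(t)$.
\end{definition}

\begin{definition}
We write $\cL=\partial_t+\partial_x^2$ and, for a compact time interval $J$,
\[
X(J)=H^1(J;Z)\cap L^2(J;D(A)).
\]
\end{definition}

We use the following standard facts. The space $X(J)$ embeds continuously in $C(J;H^1_0)$ and compactly in $C(J;Z)$. The heat equation with initial value in $H^1_0$ and source in $L^2(J;Z)$ has a unique solution in $X(J)$, which depends continuously on the data. By time reversal the same holds for $\cL$ with a prescribed final value.

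\begin{theorem}[Schauder]
A continuous map from a nonempty closed convex subset of a Banach space into a compact part of that subset has a fixed point.
\end{theorem}

The function $\mu$ is nondecreasing and $1$-Lipschitz, and $\mu(r)\le r$. For $\gamma>1$ and $n\ge1$ we may therefore define
\[
\varrho_n(\gamma)=\max\{r\in(0,1/20] : \mu(r)\le\exp(-\gamma^n)\}.
\]
This sequence is nonincreasing in $n$.

\begin{lemma}\label{lem:series}
For each $\gamma>1$, condition \eqref{eq:L} holds if and only if $\sum_{n\ge1}\varrho_n(\gamma)^2/n<\infty$.
\end{lemma}

\begin{proof}
For $r\le 1/20$ we have $\varrho_n(\gamma)\ge r$ exactly when $\gamma^n\le\log(1/\mu(r))$. Hence
\[
\sum_{n\ge1}\frac{\varrho_n(\gamma)^2}{n}=\int_0^{1/20}2r\sum_{n:\ \gamma^n\le\log(1/\mu(r))}\frac1n\;dr .
\]
The inner sum is infinite if $\mu(r)=0$. Otherwise it differs from $\log\log\log(1/\mu(r))$ by at most a constant depending on $\gamma$.
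\end{proof}

\begin{lemma}\label{lem:local}
\textup{(a)} Let $E$ be an interval of length $h$ with $|\omega\cap E|\ge\vartheta h$, where $0<\vartheta\le1$. Then, with an absolute constant $C$,
\[
\int_E(z^2+h^2z'^2)\le C\vartheta^{-3}\Big(\int_{\omega\cap E}z^2+h^4\int_E z''^2\Big),\qquad z\in H^2(E).
\]
\textup{(b)} If $\mu(r)>0$ for all $r$, then for each $\kappa>0$ there is $C_\kappa$ such that
\[
\kappa\|z\|^2\le\|z'\|^2+C_\kappa\|\one_\omega z\|^2,\qquad z\in H^1(0,\pi).
\]
\end{lemma}

\begin{proof}
(a) Rescale to $E=(0,1)$. Write $z=z_1+z_2$, where $z_1$ is the first-order Taylor polynomial at $0$. Then $\|z_2\|_{H^1}\le C\|z''\|_{L^2}$. Since $z_1$ is affine, the set where $|z_1|<\eps\|z_1\|_{H^1}$ has measure at most $C\eps$. Taking $C\eps=\vartheta/2$ gives $\vartheta^3\|z_1\|_{H^1}^2\le C\int_{\omega\cap E}z_1^2$. The triangle inequality finishes the proof.

(b) Divide $(0,\pi)$ into equal intervals $I$ of length $\ell$, with $2\kappa\ell^2\le1$. For $x,x'\in I$ we have $z(x)^2\le 2z(x')^2+2\ell\int_Iz'^2$. Average over $x'\in\omega\cap I$, integrate over $x\in I$ and sum over $I$. This gives $\|z\|^2\le 2\ell^2\|z'\|^2+2\ell\mu(\ell)^{-1}\|\one_\omega z\|^2$.
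\end{proof}

\section{Characterization of Exact Null Controllability}\label{sec:main}

\subsection{Evolution operator and the linear system}

Put
\[
\theta(t)=\frac{t^\alpha-\zeta^\alpha}{\alpha},\qquad \mathcal E(t)=\exp\int_\zeta^t p(s)\,\frac{ds}{s^{1-\alpha}} .
\]
The evolution operator of \eqref{eq:P} is
\[
\Psi_\alpha(t,s)=\frac{\mathcal E(t)}{\mathcal E(s)}\,e^{-(\theta(t)-\theta(s))A}.
\]
Since $\zeta>0$, the map $\theta$ is a smooth diffeomorphism of $[\zeta,T]$ onto $[0,\theta(T)]$. The substitution
\begin{equation}\label{eq:subst}
w(t)=\mathcal E(t)\,y(\theta(t))
\end{equation}
thus leads to the linear system
\begin{equation}
y_t+Ay=\one_\omega u+f,\qquad y(0)=y_0 .
\tag{R}\label{eq:R}
\end{equation}

We study \eqref{eq:R} by Carleman estimates and duality, in the manner of Fursikov and Imanuvilov~\cite{FI}. To absorb a nonlocal term we need a weight that depends on time alone and has the same exponential factor on both sides. Weights depending on time alone also occur in the source term method of~\cite{LTT}, but there the two sides carry different exponentials. We begin with a single scale.

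\begin{lemma}\label{lem:scale}
Let $\ell=\pi/N\le1$ with $N\in\mathbb N$ and $\mu(\ell)>0$. Let $\beta\ge1$ and $\nu\ge6\beta^2$. Let $\lambda$ be a Lipschitz function on a compact interval $J$ with
\[
\nu\le\lambda\le2\nu,\qquad \lambda'\le\beta\lambda,
\]
and let $\Lambda'=\lambda$. If $\phi\in X(J)$ vanishes at both endpoints of $J$, then
\[
\nu e^{-\beta\ell^2}\int_Je^{-2\Lambda}\|\phi\|^2\le C\int_Je^{-2\Lambda}\|\cL\phi\|^2+\frac{C\nu^{14}}{\mu(\ell)^{12}}\int_Je^{-2\Lambda}\|\one_\omega\phi\|^2,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
\textbf{Step 1: A spatial weight.}
Put $\vartheta=\mu(\ell)$ and $h_0=\eps\vartheta^3\nu^{-4}$, where the absolute constant $\eps\in(0,1)$ is fixed in Step 3. As $h_0\le\ell$, there is $h\in[h_0/2,h_0]$ such that $\ell/h$ is an integer. By the pigeonhole principle, each cell $((j-1)\ell,j\ell)$, $1\le j\le N$, contains an interval $E_j$ of length $h$ with $|\omega\cap E_j|\ge\vartheta h$. Let $x_j$ be its centre, and let $E=\bigcup_jE_j$.

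Consecutive points $a<a'$ of the set $\{\pm x_j\}+2\pi\mathbb Z$ satisfy $a'-a\le2\ell$. Between them put $\psi_0(x)=\frac\beta2(x-a)(x-a')$. The function $\psi_0$ is even about $0$ and about $\pi$, and the jumps of $\psi_0'$ have size at most $2\beta\ell$. Its average $\psi(x)=h^{-1}\int_{-h/2}^{h/2}\psi_0(x+s)\,ds$ belongs to $W^{2,\infty}(0,\pi)$ and satisfies
\begin{gather*}
-\tfrac12\beta\ell^2\le\psi\le0,\qquad|\psi'|\le\beta,\qquad\psi'(0)=\psi'(\pi)=0,\\
\psi''=\beta\ \text{ outside }E,\qquad|\psi''-\beta|\le2\beta/h\ \text{ on }E.
\end{gather*}

\textbf{Step 2: Conjugation.}
Write $\|\cdot\|_J$ for the norm of $L^2(J;Z)$, and put $v=e^{\psi-\Lambda}\phi$. Then
\[
S_1v+S_2v=e^{\psi-\Lambda}\cL\phi+\psi''v,
\]
where $S_1v=v_{xx}+(\lambda+\psi'^2)v$ and $S_2v=v_t-2\psi'v_x$. We integrate by parts. There are no boundary terms, because $v$ vanishes on the boundary of $J\times(0,\pi)$ and $\psi'(0)=\psi'(\pi)=0$. We obtain
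\begin{align*}
2\iint S_1v\,S_2v&=\iint\Big[2\psi''\big(v_x^2+\lambda v^2+3\psi'^2v^2\big)-\lambda'v^2\Big]\\
&\ge\beta\nu\|v\|_J^2-\frac{4\beta}{h}\int_J\!\int_E(v_x^2+5\nu v^2).
\end{align*}
On the other hand,
\[
\|S_1v+S_2v\|_J^2\le2\|e^{-\Lambda}\cL\phi\|_J^2+2\beta^2\|v\|_J^2+\frac{18\beta^2}{h^2}\int_J\!\int_Ev^2 .
\]
Since $\beta\le\nu$ and $h\le1$, it follows that
\begin{equation}\label{eq:conj}
\|S_1v\|_J^2+(\beta\nu-2\beta^2)\|v\|_J^2\le2\|e^{-\Lambda}\cL\phi\|_J^2+\frac{C\nu^2}{h^3}\int_J\!\int_E(v^2+h^2v_x^2).
\end{equation}

\textbf{Step 3: The integral over $E$.}
Apply Lemma~\ref{lem:local}(a) on each $E_j$. The last term of \eqref{eq:conj} is at most
\[
C\nu^2\vartheta^{-3}\big(h^{-3}\|\one_\omega v\|_J^2+h\|v_{xx}\|_J^2\big)\le C\eps^{-3}\nu^{14}\vartheta^{-12}\|\one_\omega v\|_J^2+C\eps\nu^{-2}\|v_{xx}\|_J^2 .
\]
Moreover $\|v_{xx}\|_J^2\le2\|S_1v\|_J^2+18\nu^2\|v\|_J^2$. We fix $\eps$ so small that the term containing $v_{xx}$ is at most $\|S_1v\|_J^2+\|v\|_J^2$. The lemma now follows from $\beta\nu-2\beta^2-1\ge\nu/2$ and $e^{-\beta\ell^2}\le e^{2\psi}\le1$.
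\end{proof}

Condition \eqref{eq:L} allows us to run through all scales in a finite time.

\begin{proposition}\label{prop:carleman}
Assume \eqref{eq:L}. There is an absolute constant $C_*$ with the following property. For every sufficiently large integer $m$ there are $\tau=\tau_m>0$, a constant $D_m$, and a continuous nondecreasing function $\lambda:[0,\tau)\to[2^m,\infty)$ such that, with $\Lambda(t)=\int_0^t\lambda$,
\begin{equation}\label{eq:carleman}
\|\phi(0)\|^2+\int_0^\tau\lambda^{1/2}e^{-2\Lambda}\|\phi\|^2\le C_*\int_0^\tau e^{-2\Lambda}\|\cL\phi\|^2+D_m\int_0^\tau\|\one_\omega\phi\|^2
\end{equation}
for all $\phi\in X([0,\tau])$. Moreover, $\lambda(t)\to\infty$ as $t\to\tau$, the function $\lambda^{1/2}e^{-2\Lambda}$ is bounded, and $\tau_m\to0$ as $m\to\infty$.
\end{proposition}

\begin{proof}
\textbf{Step 1: The weight.}
Let $\ell_n$ be the smallest number of the form $\pi/N$ that is strictly larger than $\max\{\varrho_n(\sqrt2),1/n\}$. It is at most twice this maximum. Put $\sigma_n=4\ell_n^2/n$. Lemma~\ref{lem:series} gives $\sum\sigma_n<\infty$. Since $\ell_n$ is nonincreasing, it tends to $0$. For large $n$ we therefore have
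\[
\ell_n\le1/20,\qquad\mu(\ell_n)>\exp(-2^{n/2}),\qquad n^{-3}\le\sigma_n\le1 .
\]

Let $\tau=2\sum_{n\ge m}\sigma_n$. Divide $[0,\tau)$ into consecutive closed intervals $I_m,I_m',I_{m+1},I_{m+1}',\dots$ with $|I_n|=|I_n'|=\sigma_n$. Put $\lambda=2^n$ on $I_n$, and interpolate $\log\lambda$ affinely on $I_n'$. On $J_n=I_n\cup I_n'\cup I_{n+1}$ we have $2^n\le\lambda\le2^{n+1}$ and $\lambda'\le\lambda/\sigma_n$. For $n>m$ we also have $\Lambda\ge2^{n-1}\sigma_{n-1}$ on $J_n$, so that
\begin{equation}\label{eq:decay}
e^{-2\Lambda}\le\exp(-2^nn^{-3})\quad\text{on }J_n .
\end{equation}
This proves the last sentence of the proposition.

\textbf{Step 2: Localized estimates.}
For $n\ge m$, let $\chi_n$ rise linearly from $0$ to $1$ on $I_n$, equal $1$ on $I_n'$, fall linearly to $0$ on $I_{n+1}$, and vanish elsewhere. Let $\chi_{m-1}=1-\chi_m$ on $I_m$ and $\chi_{m-1}=0$ elsewhere.

For $n\ge m$ we apply Lemma~\ref{lem:scale} to $\chi_n\phi$ on $J_n$, with $\ell=\ell_n$, $\beta=1/\sigma_n\le n^3$ and $\nu=2^n$. Its hypotheses hold when $m$ is large. Here $\nu e^{-\beta\ell^2}=2^ne^{-n/4}\ge2^{n/2}$. By \eqref{eq:decay}, the coefficient $2^{14n}\exp(12\cdot2^{n/2})e^{-2\Lambda}$ is bounded on $J_n$, uniformly in $n\ge m$. Hence
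\begin{equation}\label{eq:piece}
2^{n/2}\int_{J_n}e^{-2\Lambda}\|\chi_n\phi\|^2\le C\int_{J_n}e^{-2\Lambda}\|\cL(\chi_n\phi)\|^2+D_m\int_{J_n}\|\one_\omega\phi\|^2 .
\end{equation}

On $I_m$ put $v=e^{-\Lambda}\chi_{m-1}\phi$ and $f=e^{-\Lambda}\cL(\chi_{m-1}\phi)=v_t+v_{xx}+2^mv$. Multiplying by $-v$ and integrating, we find
\[
\tfrac12\|\phi(0)\|^2+\int_{I_m}\|v_x\|^2\le2^{m+1}\int_{I_m}\|v\|^2+\int_{I_m}\|f\|^2 .
\]
Condition \eqref{eq:L} implies that $\mu$ is positive. Lemma~\ref{lem:local}(b) with $\kappa=3\cdot2^m$ then gives, after enlarging $D_m$,
\begin{equation}\label{eq:first}
\tfrac12\|\phi(0)\|^2+2^m\int_{I_m}\|v\|^2\le\int_{I_m}\|f\|^2+D_m\int_{I_m}\|\one_\omega\phi\|^2 .
\end{equation}

\textbf{Step 3: Summation.}
The functions $\chi_n$, $n\ge m-1$, add up to $1$, and at most two of them are nonzero at any time. Therefore
\[
\sum_n2^{n/2}\chi_n^2\ge\tfrac13\lambda^{1/2},\qquad\sum_n\chi_n'^2\le2(\log_2\lambda)^6 .
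\]
We add \eqref{eq:first} and all the inequalities \eqref{eq:piece}, and use $\cL(\chi_n\phi)=\chi_n\cL\phi+\chi_n'\phi$. This yields \eqref{eq:carleman} with the additional term
\[
C\int_0^\tau(\log_2\lambda)^6e^{-2\Lambda}\|\phi\|^2
\]
on the right, where $C$ is absolute. The left side is finite and $\lambda\ge2^m$, so this term is absorbed when $m$ is large.
\end{proof}

Let $Y$ be the Hilbert space of measurable functions $f:(0,\tau)\to Z$ with
\[
\|f\|_Y^2=\int_0^\tau\lambda^{-1/2}e^{2\Lambda}\|f\|^2<\infty .
\]
It embeds continuously in $L^2(0,\tau;Z)$. The next lemma takes the place of the linear hypothesis in~\cite{DM,JG}.

\begin{lemma}\label{lem:H}
In the setting of Proposition~\ref{prop:carleman}, there is a bounded linear operator $H:Z\times Y\to L^2(0,\tau;Z)$ such that the solution of \eqref{eq:R} with $u=H(y_0,f)$ satisfies
\[
y(\tau)=0,\qquad\int_0^\tau e^{2\Lambda}\|y\|^2\le C_*\big(\|y_0\|^2+\|f\|_Y^2\big).
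\]
\end{lemma}

\begin{proof}
For $\phi\in X([0,\tau])$ put
\[
\Gamma\phi=\big(C_*^{1/2}e^{-\Lambda}\cL\phi,\;D_m^{1/2}\one_\omega\phi\big)\in L^2(0,\tau;Z)^2 .
\]
By \eqref{eq:carleman}, the map $\Gamma\phi\mapsto\langle y_0,\phi(0)\rangle+\int_0^\tau\langle f,\phi\rangle$ is a well-defined linear functional of norm at most $(\|y_0\|^2+\|f\|_Y^2)^{1/2}$. Let $(v_1,v_2)$ be its Riesz representative in the closure of the range of $\Gamma$. It depends linearly on $(y_0,f)$. Define $u=H(y_0,f)=-D_m^{1/2}v_2$ and $\tilde y=-C_*^{1/2}e^{-\Lambda}v_1$. Then
\[
\langle y_0,\phi(0)\rangle+\int_0^\tau\langle\one_\omega u+f,\phi\rangle=-\int_0^\tau\langle\tilde y,\cL\phi\rangle .
\]
For the solution $y$ of \eqref{eq:R}, the left side equals $\langle y(\tau),\phi(\tau)\rangle-\int_0^\tau\langle y,\cL\phi\rangle$. The pair $(\phi(\tau),\cL\phi)$ is arbitrary in $H_0^1\times L^2(0,\tau;Z)$. Hence $y(\tau)=0$ and $y=\tilde y$, and the estimate follows from the bound on $v_1$.
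\end{proof}

\subsection{Existence and non-existence of controlled mild solutions}

We use the notions of solution and controllability from~\cite{JG}.

\begin{definition}
A mild solution of \eqref{eq:P} is a function $w\in C([\zeta,T];Z)$ such that, for all $t\in[\zeta,T]$,
\[
w(t)=\Psi_\alpha(t,\zeta)[w_0-g(w)]+\int_\zeta^t\Psi_\alpha(t,s)\big[\one_\omega u(s)+F(s,w(b(s)))\big]\frac{ds}{s^{1-\alpha}} .
\]
\end{definition}

\begin{definition}
System \eqref{eq:P} is exactly null controllable if, for each $w_0\in Z$, there are a control $u\in L^2(\zeta,T;Z)$ and a corresponding mild solution with $w(T)=0$.
\end{definition}

Our hypotheses are the following.
\begin{itemize}
\item[$(H_1)$] $F(t,z)$ is strongly measurable in $t$ and continuous in $z$, and $\|F(t,z)\|\le c_F\|z\|$ for some constant $c_F$.
\item[$(H_2)$] For some $\delta\in(0,T-\zeta)$, the value $g(w)$ depends only on the restriction of $w$ to $[\zeta+\delta,T]$.
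\item[$(H_3)$] $b(t)\ge t$ for all $t$, and there is $c_b$ such that $|b^{-1}(S)|\le c_b|S|$ for all Borel sets $S$.
\end{itemize}
Every multipoint condition \eqref{eq:multi} satisfies $(H_2)$. The functions $b(t)=t$ and $b(t)=(t+T)/2$ satisfy $(H_3)$.

\begin{theorem}\label{thm:main}
Let $\omega\subset(0,\pi)$ be measurable, $0<\zeta<T$, $\alpha\in(0,1]$ and $p\in C([\zeta,T])$.
\begin{itemize}
\item[\textup{(i)}] If \eqref{eq:L} holds, then \eqref{eq:P} is exactly null controllable for all $F,g,b$ satisfying $(H_1)$--$(H_3)$. The control can be chosen with $\|u\|_{L^2(\zeta,T;Z)}\le C\|w_0-g(0)\|$, where $C$ depends on $F,g,b$ only through $c_F,\delta,c_b$.
\item[\textup{(ii)}] If \eqref{eq:L} fails, there is a dense $G_\delta$ set $\mathcal G\subset\mathcal K$ with the following property. For $b(t)=t$, for $F$ given by \eqref{eq:kernel} with $k\in\mathcal G$, and for every $g$ of the form \eqref{eq:multi}, including $g=0$, system \eqref{eq:P} is not exactly null controllable.
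\end{itemize}
In particular, \eqref{eq:P} is exactly null controllable for all data satisfying $(H_1)$--$(H_3)$ if and only if \eqref{eq:L} holds.
\end{theorem}

The substitution \eqref{eq:subst} replaces $b$ by $\theta\circ b\circ\theta^{-1}$. It replaces $F$ by the map whose value at $(\theta(t),z)$ is $\mathcal E(t)^{-1}F(t,\mathcal E(b(t))z)$. It preserves $(H_1)$--$(H_3)$, with new constants, as well as the form \eqref{eq:multi} and the class of $L^2$ controls. When $b(t)=t$, it changes a kernel only by reparametrizing time. From now on we may therefore take $\alpha=1$, $p=0$ and the time interval $[0,T]$. We write $y$ for the state.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1: Sufficiency.}
Choose $m$ in Proposition~\ref{prop:carleman} so large that
\[
\tau\le\delta,\qquad 2^{-m/2}c_F^2c_bC_*\le\tfrac12 .
\]
Put $y_0=w_0-g(0)$ and $W=\{f\in Y:\|f\|_Y\le\|y_0\|\}$. For $f\in W$, let $y_f$ solve \eqref{eq:R} with $u=H(y_0,f)$. Extended by zero on $[\tau,T]$, it belongs to $C([0,T];Z)$. Define
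\[
(Qf)(t)=F\big(t,y_f(b(t))\big),\qquad0<t<\tau .
\]

\textbf{Step 1: $Q$ maps $W$ into itself.}
Let $\Theta=e^{2\Lambda}\|y_f\|^2$ on $[0,\tau)$ and $\Theta=0$ on $[\tau,T]$. Since $\Lambda$ increases and $b(t)\ge t$, we have $e^{2\Lambda(t)}\|y_f(b(t))\|^2\le\Theta(b(t))$. By $(H_1)$, $(H_3)$ and Lemma~\ref{lem:H},
\begin{equation}\label{eq:Q}
\int_0^\tau e^{2\Lambda}\|Qf\|^2\le c_F^2c_b\int_0^T\Theta\le2c_F^2c_bC_*\|y_0\|^2 .
\end{equation}
As $\lambda\ge2^m$, this gives $\|Qf\|_Y\le\|y_0\|$.

\textbf{Step 2: $Q$ is continuous and $Q(W)$ is relatively compact.}
The map $f\mapsto y_f$ is continuous from $W$ to $C([0,T];Z)$. Its image is relatively compact, because $y_f-e^{-tA}y_0$ is bounded in $X([0,\tau])$. By dominated convergence, $y\mapsto F(\cdot,y(b(\cdot)))$ is continuous from $C([0,T];Z)$ to $L^2(0,\tau;Z)$.

For $s<\tau$ the weight of $Y$ is bounded on $(0,s)$. So $\one_{(0,s)}Q:W\to Y$ is continuous and has relatively compact image. By \eqref{eq:Q},
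\[
\sup_{f\in W}\|Qf-\one_{(0,s)}Qf\|_Y^2\le2c_F^2c_bC_*\|y_0\|^2\lambda(s)^{-1/2}\longrightarrow0\quad\text{as }s\to\tau .
\]
Hence $Q$ has the same two properties.

\textbf{Step 3: Conclusion.}
Schauder's theorem gives $f\in W$ with $Qf=f$. Put $y=y_f$, and extend $u=H(y_0,f)$ by zero. For $t\ge\tau$ we have $b(t)\ge\tau$, so $F(t,y(b(t)))=F(t,0)=0$. Thus $y$ solves the equation on all of $[0,T]$, and $y(T)=0$. Since $y$ vanishes on $[\delta,T]$, hypothesis $(H_2)$ gives $g(y)=g(0)$. Therefore $y(0)+g(y)=w_0$. Finally, $\|u\|_{L^2(0,T;Z)}\le2\|H\|\,\|y_0\|$.
\end{proof}

For the converse we construct approximate solutions of $\cL\phi=0$ that $\omega$ hardly sees. They are assembled from Gaussians with a complex centre, which were used for lower bounds on control costs in~\cite{FZ}. Switching a mode off once another mode dominates it is a familiar device in counterexamples to unique continuation; see~\cite{Mesh}.

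\begin{lemma}\label{lem:packets}
Suppose that \eqref{eq:L} fails, and let $T,\eps>0$. There is $\phi\in C^\infty([0,T]\times[0,\pi])$, vanishing near $x=0$ and $x=\pi$, such that for all $t\in[0,T]$ and $f\in H^1(0,\pi)$ we have $\phi(t)\ne0$ and
\begin{gather}
\|\cL\phi(t)\|_{L^\infty}\le\eps\|\phi(t)\|_{L^1},\qquad|\langle\phi(t),f\rangle|\le\eps\|\phi(t)\|_{L^1}\|f\|_{H^1},\label{eq:approx}\\
\|\one_\omega\phi\|_{L^2(0,T;Z)}\le\eps\|\phi(0)\| .\label{eq:hidden}
\end{gather}
\end{lemma}

\begin{proof}
Throughout, $m$ is a large integer and the constants $C$ are absolute.

\textbf{Step 1: Scales and intervals.}
Write $\varrho_n=\varrho_n(8^3)$. By Lemma~\ref{lem:series}, the series $\sum\varrho_n^2/n$ diverges. It still diverges when restricted to the indices $n\ge m$ with $\varrho_n\ge1/n$. List these indices as $n_1<n_2<\cdots$ and put
\[
r_j=\varrho_{n_j},\qquad K_j=8^{n_j},\qquad\sigma_j=10^{-5}\,r_j^2/n_j,\qquad t_j=\sigma_1+\dots+\sigma_j,
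\]
with $t_0=0$. Let $j_*$ be the first index with $t_{j_*}\ge T$. Only the indices $j\le j_*$ will be used. The sequences $r_j$ and $\sigma_j$ are nonincreasing, and $K_{j+1}\ge8K_j$. Since $\sigma_j\ge10^{-5}n_j^{-3}$, for large $m$ we have
\begin{equation}\label{eq:sizes}
K_j^{-1/2}\le\sigma_j\le r_j^2 .
\end{equation}

For each $j$ take an interval in $(0,\pi)$ of length $r_j$ in which $\omega$ has measure at most $\exp(-K_j^3)$. Let $U_j$ be its open left third or its open right third. We choose these thirds in decreasing order of $j$ so that $U_j\cap U_{j+1}=\emptyset$. This is possible because an interval of length at most $r_j/3$ cannot meet both thirds. Let $x_j$ be the centre of $U_j$. Take $\eta_j\in C_c^\infty(U_j)$ with $0\le\eta_j\le1$, with $\eta_j=1$ for $|x-x_j|\le r_j/12$, and with $|\eta_j^{(i)}|\le Cr_j^{-i}$ for $i=1,2$.

\textbf{Step 2: One packet.}
For $t_{j-1}-\sigma_j\le t\le t_j+\sigma_j$ put $a_j=t_j+2\sigma_j-t\in[\sigma_j,4\sigma_j]$, and define
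\begin{align*}
G_j(t,x)&=B_j\,a_j^{-1/2}\operatorname{Re}\exp\Big(-\frac{(x-x_j-2i\sigma_jK_j)^2}{4a_j}\Big)\\
&=M_j(t)\,a_j^{-1/2}e^{-(x-x_j)^2/(4a_j)}\cos\frac{\sigma_jK_j(x-x_j)}{a_j},
\end{align*}
where $M_j(t)=B_j\exp(\sigma_j^2K_j^2/a_j)$. The constants $B_j>0$ are fixed by $M_1(0)=1$ and $M_{j+1}(t_j)=M_j(t_j)$. We have $\cL G_j=0$ and
\begin{equation}\label{eq:rate}
K_j^2/16\le M_j'/M_j\le K_j^2 .
\end{equation}
We claim that $z_j=\eta_jG_j$ satisfies
\begin{equation}\label{eq:one}
\begin{gathered}
\|z_j\|_{L^\infty}\le K_jM_j,\qquad\|z_j\|_{L^1}\ge M_j/3,\\
\|\cL z_j\|_{L^\infty}\le CK_j^{-1/2}M_j,\qquad|\langle z_j,f\rangle|\le CK_j^{-1/2}M_j\|f\|_{H^1}.
\end{gathered}
\end{equation}

The first bound follows from \eqref{eq:sizes}. For the second, integrate over $|x-x_j|\le\sqrt{a_j}$, where $\eta_j=1$. Then use $|\cos|\ge\cos^2$ and the inequality $\int_{-R}^R\cos^2(\kappa s)\,ds\ge R/2$, valid for all $R,\kappa>0$.

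For the third, note that $\cL z_j=2\eta_j'\partial_xG_j+\eta_j''G_j$ is supported where $|x-x_j|\ge r_j/12$. There
\[
e^{-(x-x_j)^2/(4a_j)}\le\exp(-10^5n_j/2304)\le K_j^{-5},
\]
while by \eqref{eq:sizes} the other factors contribute at most $CK_j^2M_j$.

For the fourth, integrate the cosine by parts once. Its frequency is at least $K_j/4$. The $x$-derivative of $f\eta_ja_j^{-1/2}e^{-(x-x_j)^2/(4a_j)}$ has $L^1$ norm at most $Ca_j^{-1/2}\|f\|_{H^1}\le CK_j^{1/4}\|f\|_{H^1}$. This proves \eqref{eq:one}.

\textbf{Step 3: Passing from one packet to the next.}
For $1\le j<j_*$ put $d_j=1/K_{j+1}$. By \eqref{eq:sizes}, $8d_j\le\sigma_{j+1}\le\sigma_j$ for large $m$. The windows $|t-t_j|\le2d_j$ are therefore disjoint, and both $z_j$ and $z_{j+1}$ are defined on the $j$-th window.

Choose smooth functions $\chi_j:[0,t_{j_*}]\to[0,1]$ as follows. For $j<j_*$, the function $\chi_{j+1}$ rises from $0$ to $1$ on $[t_j-2d_j,t_j-d_j]$, and $\chi_j$ falls from $1$ to $0$ on $[t_j+d_j,t_j+2d_j]$. Both have slope at most $2K_{j+1}$ in absolute value there. Away from these transitions the functions are locally constant, and $\chi_1(0)=1$. On $[0,T]$ put
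\[
\phi=\sum_j\chi_jz_j,\qquad M=\sum_j\chi_jM_j>0 .
\]
At each time only one term, or two consecutive terms, are present. Their supports are disjoint, so $\|\phi\|_{L^1}\ge M/3$.

On the $j$-th window, \eqref{eq:rate} gives
\[
\frac{d}{dt}\log\frac{M_{j+1}}{M_j}\ge\frac{K_{j+1}^2}{16}-K_j^2\ge\frac{K_{j+1}^2}{32},
\]
and the ratio equals $1$ at $t_j$. Thus, while $\chi_{j+1}$ rises, we have $\chi_j=1$ and $M_{j+1}\le e^{-K_{j+1}/32}M_j$. While $\chi_j$ falls, we have $\chi_{j+1}=1$ and $M_j\le e^{-K_{j+1}/32}M_{j+1}$. On this window, therefore,
\[
\Big\|\sum_i\chi_i'z_i\Big\|_{L^\infty}\le2K_{j+1}^2e^{-K_{j+1}/32}M\le CK_1^{-1/2}M .
\]
Together with \eqref{eq:one}, this proves \eqref{eq:approx} with $CK_1^{-1/2}\le C8^{-m/2}$ in place of $\eps$.

\textbf{Step 4: The observation.}
By \eqref{eq:rate}, the normalization of the $M_j$, and the inequality $t_{j-1}<T$, we have $M_j\le\exp(TK_j^2)$ on $[0,T]\cap\operatorname{supp}\chi_j$. Hence
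\[
\int_0^T\|\one_\omega\phi\|^2\le T\sum_jK_j^2e^{2TK_j^2-K_j^3}\le T\sum_{n\ge m}64^n\exp(2T\,64^n-512^n).
\]
The right side tends to $0$ as $m\to\infty$, whereas $\sqrt\pi\,\|\phi(0)\|\ge\|\phi(0)\|_{L^1}\ge1/3$. So \eqref{eq:approx} and \eqref{eq:hidden} hold for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 2: Necessity.}
For $k\in\mathcal K$ consider the adjoint equation, with Dirichlet conditions,
\begin{equation}\label{eq:adjoint}
\cL\phi+k^*\phi=0,\qquad(k^*\phi)(t,x)=\int_0^\pi k(t,x',x)\phi(t,x')\,dx' .
\end{equation}
For $N\in\mathbb N$, let $\mathcal O_N$ be the set of kernels for which every mild solution of \eqref{eq:adjoint} with $\phi(T)\in Z$ satisfies
\begin{equation}\label{eq:obs}
\|\phi(0)\|\le N\big(\|\one_\omega\phi\|_{L^2(0,T;Z)}+\|\phi(0)\|_{H^{-1}}\big).
\end{equation}
For fixed $\phi(T)$, the solution in $C([0,T];Z)$ depends continuously on $k$, by Gronwall's lemma. Hence $\mathcal O_N$ is closed.

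\textbf{Step 1: Controllable kernels lie in $\bigcup_N\mathcal O_N$.}
Suppose that \eqref{eq:P} is exactly null controllable for a kernel $k$ and some multipoint $g$. The pairs $(y(0),u)$ whose trajectory satisfies $y(T)=0$ form a closed subspace of $Z\times L^2(0,T;Z)$. The bounded linear map $(y(0),u)\mapsto y(0)+g(y)$ sends this subspace onto $Z$. By the open mapping theorem, each $w_0$ has a preimage with $\|y(0)\|+\|u\|_{L^2(0,T;Z)}\le C\|w_0\|$. The times occurring in $g$ are positive, so parabolic smoothing gives $\|g(y)\|_{H_0^1}\le C\|w_0\|$.

Given a solution of \eqref{eq:adjoint}, take $w_0=\phi(0)$. Since $y(T)=0$, we have $\langle y(0),\phi(0)\rangle=-\int_0^T\langle u,\one_\omega\phi\rangle$. Consequently
\[
\|\phi(0)\|^2=\langle y(0)+g(y),\phi(0)\rangle\le C\|\phi(0)\|\big(\|\one_\omega\phi\|_{L^2(0,T;Z)}+\|\phi(0)\|_{H^{-1}}\big).
\]
Thus $k\in\mathcal O_N$ for some $N$.

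\textbf{Step 2: Each $\mathcal O_N$ has empty interior.}
Fix a kernel $k_0$ of class $C^1$. Let $\phi$ be given by Lemma~\ref{lem:packets}, and put $R=\cL\phi+k_0^*\phi$. This function is continuous. By \eqref{eq:approx},
\[
\|R(t)\|_{L^\infty}\le C(k_0)\,\eps\,\|\phi(t)\|_{L^1}.
\]
Put $\xi=\phi/\sqrt{\phi^2+\rho^2}$, where $\rho=(2\pi)^{-1}\min_t\|\phi(t)\|_{L^1}>0$. Then $|\xi|\le1$ and $\xi\phi\ge|\phi|-\rho$, so $\langle\xi(t),\phi(t)\rangle\ge\frac12\|\phi(t)\|_{L^1}$. The continuous kernel
\begin{equation}\label{eq:k1}
k_1(t,x,x')=-\frac{\xi(t,x)\,R(t,x')}{\langle\xi(t),\phi(t)\rangle}
\end{equation}
satisfies $\|k_1\|_\infty\le2C(k_0)\eps$ and $k_1^*\phi=-R$. Hence $\phi$ solves \eqref{eq:adjoint} for $k=k_0+k_1$.

By \eqref{eq:approx} and \eqref{eq:hidden}, the right side of \eqref{eq:obs} is at most $CN\eps\|\phi(0)\|$. So $k_0+k_1\notin\mathcal O_N$ for all small $\eps$. Kernels of class $C^1$ are dense in $\mathcal K$, and therefore $\mathcal O_N$ has empty interior.

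By Baire's theorem, $\mathcal G=\mathcal K\setminus\bigcup_N\mathcal O_N$ is a dense $G_\delta$ set. By Step 1 it has the required property.
\end{proof}

\section{Application}\label{sec:app}

We return to the example of~\cite{JG}, take $b(t)=t$, localize the control, and add an integral term:
\begin{equation}\label{eq:example}
\begin{cases}
\dfrac{\partial^\alpha w}{\partial t^\alpha}=\dfrac{\partial^2w}{\partial x^2}+p(t)w+\one_\omega u+h(t,w)+\displaystyle\int_0^\pi k(t,x,x')w(t,x')\,dx',\\[6pt]
w(t,0)=w(t,\pi)=0,\\[2pt]
w(\zeta,x)+\sum_{i=1}^qc_iw(t_i',x)=w_0(x).
\end{cases}
\end{equation}
Here $k$ is bounded and measurable. The function $h:[\zeta,T]\times\mathbb R\to\mathbb R$ is measurable in $t$ and continuous in its second variable, with $|h(t,s)|\le c|s|$. Hypotheses $(H_1)$--$(H_3)$ are then satisfied.

For $\kappa>0$ put $\eps_n=\exp(-\exp\exp(2^{\kappa n}))$ and
\[
\omega_\kappa=\bigcup_{n\ge n_0}\ \bigcup_{j=0}^{2^n-1}\big(j\pi2^{-n},\,j\pi2^{-n}+\eps_n\big).
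\]
We take $n_0$ so large that $\eps_n\le2^{-n}$ and $\sum_{l>n}2^l\eps_l\le\eps_n$ for all $n\ge n_0$. The set $\omega_\kappa$ is open and dense, and its measure tends to $0$ as $n_0\to\infty$.

Every interval of length $\pi2^{1-n}$ contains one of the intervals of generation $n$. The interval $(\pi-\pi2^{-n-1},\pi)$ meets only the generations $l>n$. Hence
\[
\mu(\pi2^{-n-1})\le\eps_n\le\mu(\pi2^{1-n}),
\]
so $\log\log\log(1/\mu(r))$ is comparable to $r^{-\kappa}$ for small $r$. Condition \eqref{eq:L} therefore holds exactly when $\kappa<2$. Theorem~\ref{thm:main} gives the following.
\begin{itemize}
\item If $\kappa<2$, system \eqref{eq:example} is exactly null controllable from $\omega_\kappa$ for all such $h$ and $k$, all $c_i$, and every $T>\zeta$.
\item If $\kappa\ge2$ and $h=0$, then for a generic continuous kernel it is not exactly null controllable from $\omega_\kappa$, for any choice of the $c_i$.
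\end{itemize}

\begin{remark}[Control sets that miss an interval]
Suppose that $\mu(r_0)=0$ for some $r_0\le1/20$. In the proof of Lemma~\ref{lem:packets} we may then use $r_0$ in place of every $\varrho_n$ and choose $U_j$ with $|\omega\cap U_j|=0$. This gives $\one_\omega\phi=0$. For $k_0=0$ the kernel \eqref{eq:k1} is of class $C^\infty$, has rank at most one at each time, and has arbitrarily small supremum norm. For this kernel, $\langle y(T),\phi(T)\rangle=\langle y(0),\phi(0)\rangle$ whatever the control. So, with $g=0$, approximate controllability at time $T$ fails as well.
\end{remark}

\begin{remark}[Comparison with the linear hypothesis of \cite{JG}]
That hypothesis implies that \eqref{eq:R} can be steered to zero for every constant source. By Douglas' lemma~\cite{Douglas}, an inclusion $\operatorname{Im}V_1\subset\operatorname{Im}V_2$ between ranges of bounded Hilbert space operators implies $\|V_1^*z\|\le C\|V_2^*z\|$. Here it gives
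\begin{equation}\label{eq:range}
\|A^{-1}z\|^2\le C\int_0^T\|\one_\omega e^{-sA}z\|^2\,ds,\qquad z\in Z .
\end{equation}
This forces a polynomial lower bound on $\mu$. Indeed, let $I$ be an interval of small length $r$ and centre $x_0$ with $|\omega\cap I|=\mu(r)$. Take $z=A^3f$, where $f(x)=\eta((x-x_0)/r^2)$ and $0\ne\eta\in C_c^\infty(-1,1)$. Then $\|A^{-1}z\|$ is a positive constant times $r^{-7}$, and $|e^{-sA}z|\le Cr^{-12}$ everywhere. By the method of images, the sixth space derivative of the Dirichlet heat kernel is bounded by $C|x-x'|^{-7}$. Hence $|e^{-sA}z|\le Cr^{-5}$ outside $I$. Now \eqref{eq:range} gives $r^{-14}\le C(\mu(r)r^{-24}+r^{-10})$, so $\mu(r)\ge r^{10}/C$ for small $r$.

The linear hypothesis of~\cite{JG} thus fails for every set $\omega_\kappa$. The same argument shows that the restrictions $F(t,0)=0$ and $(H_3)$ cannot simply be dropped from Theorem~\ref{thm:main}(i). For $\alpha=1$, $p=0$ and $g=0$, controllability for all constant $F$ implies \eqref{eq:range}. So does controllability for $F(t,z)=z$ and $b\equiv\zeta$.
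\end{remark}

\end{document}
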